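# Optimality of Single-Timescale Actor-Critic among Learners with Polynomial Critics: Matching Bounds on the Linear Quadratic Regulator

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-sample single-timescale actor-critic is known to solve the linear quadratic regulator (LQR) with $\mathcal O(\epsilon^{-2})$ samples, provided that its iterates stay stabilizing. We determine how far this can be improved. With $d$ states and $k\le d$ inputs, the same algorithm with decaying stepsizes needs $\mathcal O(d^2k/\epsilon)$ samples after a polynomial burn-in, and only the initial gain has to be assumed stabilizing. This rate is optimal in $d$, $k$ and $\epsilon$ among on-policy learners that see each next state through a fixed number of polynomial critics of fixed degree, whatever their memory and computation. With $m\le d$ critics, the optimal rate is $d^2k/(m\epsilon)$ up to a factor $\log 2m$. Nearly $d$ critics are therefore needed to match model-based learning. The lower bound rests on a dimension-free inequality: the exact values of $m$ polynomials of degree $p$ at a Gaussian vector carry Fisher information of trace $\mathcal O(mp\log 2mp)$ about its mean.

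## 1 Introduction

| Reference | Learner | Upper bound | Lower bound |
|---|---|---|---|
| [Yang et al., 2019] | double-loop AC | $\epsilon^{-5}$ | – |
| [Chen et al., 2024] | single-sample AC | $\epsilon^{-2}$ | – |
| [Zhou and Lu, 2023] | multi-sample AC | $\epsilon^{-1}\log^2(1/\epsilon)$ | – |
| [Lee et al., 2023] | any, with offline trajectories | – | $dk/\epsilon$ |
| **This paper** | fixed number of critics | $d^2k/\epsilon$, by single-sample AC | $d^2k/\epsilon$ |
| **This paper** | $m\le d$ critics | $d^2k/(m\epsilon)$ | $d^2k/(m\log(2m)\epsilon)$ |

*Table 1: Sample complexity on LQR for small $\epsilon$ and critics of fixed degree. The first three rows suppress the dimensions.*

Actor-critic (AC) methods improve a policy with the help of a learned value function. In their simplest form, each iteration draws one transition, computes one temporal-difference (TD) error, and moves the actor and the critic with proportional stepsizes. Chen, Duan and Zhao [2024] proved that this form reaches the global optimum of LQR with $\mathcal O(\epsilon^{-2})$ samples, assuming that all iterates are uniformly stabilizing.

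Their algorithm draws a fresh state from the stationary distribution at every iteration. As a result, the next state, a vector in $\mathbb R^d$, is used only through one number: its value under the critic. Changing the stepsizes, averaging, preconditioning, or adding a target critic does not remove this bottleneck. We are led to ask:

*How many samples are needed by the best learner that sees next states only through its critics, and how close to it is single-timescale AC?*

Counting equations does not answer this question, for two reasons. First, critic values are exact real numbers, and one real number can encode a whole vector. Several nearly dependent polynomials might hide information in their low-order digits. Second, the stationary samples are observed in full, and their covariance depends on the unknown dynamics. We bound both sources of information. Our contributions are as follows.

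- We prove that a learner with $m$ critics of degree $p$ needs $\Omega(d^2k/(mp\log(2mp)\epsilon))$ samples. The bound is non-asymptotic, allows the critics to be redesigned at every round, and holds near every well-conditioned system with well-conditioned state matrix.
- We prove that the algorithm of Chen et al. attains $\mathcal O(d^2k/\epsilon)$ at its last iterate, with stability established along the way. It is thus optimal among learners with fixed $m$ and $p$.
- We show that $m$ critics suffice for $\mathcal O(d^2k/(m\epsilon))$. Up to a logarithm, this gives the whole tradeoff between TD learning ($m=1$) and model-based learning ($m=d$).

### 1.1 Related Work

**Actor-critic methods.** Olshevsky and Gharesifard [2023] and Chen et al. [2024] bound the actor and critic errors jointly. Zhou and Lu [2023] obtain a nearly $1/\epsilon$ rate from a joint Lyapunov function, using several samples per step and assuming stability. Na and Lee [2026] prove stability for a deterministic single-loop iteration. Our upper bound also starts from a joint Lyapunov function. To get the sharp dimension factor, it then uses a change of variables of the kind introduced by Konda and Tsitsiklis [2004].

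**Model-free and model-based LQR.** The model-based rate $dk/\epsilon$ is known [Tu and Recht, 2019; Wagenmaker et al., 2021; Lee et al., 2023]. Recht [2019] remarked that TD methods use one equation per step while model estimation uses $d$. Tu and Recht [2019] proved asymptotic gaps for two specific algorithms, LSTD and REINFORCE, and left lower bounds for a general model-free class open. Sun et al. [2019] and Cheikhi and Russo [2024] study the information lost by representing states through an entire class of value functions. We instead count the functions that are evaluated. Our hard instances adapt the perturbation of Simchowitz and Foster [2020].

**Information constraints.** Barnes et al. [2020] bound the trace of the Fisher information in a message of finitely many bits. This does not cover exact critic values. The regularity of polynomial images of Gaussian measures is studied by Carbery and Wright [2001] and Bogachev et al. [2018]. Our inequality needs no nondegeneracy condition, and we do not know an earlier form of it. Its proof borrows a rotation device from Kane [2011], and its complex-analytic step was suggested by the waist inequality of Klartag [2018]. We pass from Fisher to mutual information as in Aras et al. [2019].

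**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The map svec is the isometric vectorization of symmetric matrices, with inverse smat. The symbol $C_0$ denotes absolute constants and $C$ denotes constants depending only on the conditioning parameter $\kappa$ defined below. Both may change from line to line, and $\mathrm{poly}(d)$ means $Cd^{C_0}$. Differential entropy is $h$ and mutual information is $\mathsf I$.

## 2 Preliminaries

### 2.1 Linear Quadratic Regulator

Let $1\le k\le d$. An instance $\mathcal I=(A,B,D_0,Q,R)$ has dynamics and cost
$$x'=Ax+Bu+D_0^{1/2}\xi,\qquad \xi\sim\mathcal N(0,I_d),\qquad c(x,u)=x^\top Qx+u^\top Ru .$$
A gain $K\in\mathbb R^{k\times d}$ plays $u=-Kx+\zeta$ with $\zeta\sim\mathcal N(0,I_k)$. Put $M_K=A-BK$ and $D_\sigma=D_0+BB^\top$. For stabilizing $K$, the stationary covariance and the value matrix solve
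$$D_K=D_\sigma+M_KD_KM_K^\top,\qquad P_K=Q+K^\top RK+M_K^\top P_KM_K .$$
The time-average cost is $J(K)=\mathrm{Tr}(P_KD_\sigma)+\mathrm{Tr}(R)$. The natural gradient is $E_K=RK-B^\top P_KM_K$, which vanishes at the optimal gain $K^*$. We write
$$G(K)=J(K)-J(K^*),\qquad S_K=R+B^\top P_KB,\qquad \mathbb K_s=\{K\text{ stabilizing}:\|P_K\|\le s\}.$$

**Definition 1.** An instance with a given initial gain $K_0$ is *$\kappa$-regular* if $\|A\|,\|B\|\le\kappa$, the eigenvalues of $D_0,Q,R$ lie in $[1/\kappa,\kappa]$, and $K_0\in\mathbb K_\kappa$.

We need dimension-free forms of some standard facts [Fazel et al., 2018].

**Lemma 1.** *In a $\kappa$-regular instance, let $K\in\mathbb K_{4\kappa}$.*

*(a) $\|K\|\le C$ and $\|M_K^j\|\le C(1-1/C)^j$. The stationary covariance of $(x,u)$ has eigenvalues in $[1/C,C]$.*

*(b) Within Frobenius distance $1/C$ of $(A,B,K)$, the closed loop stays stable. There, $P$ and $E$ have first and second derivatives in $(A,B,K)$ bounded by $C$, in Frobenius norms.*

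*(c) If $K'=K+X$ is stabilizing, then*
$$P_{K'}-P_K=\sum_{j\ge0}(M_{K'}^j)^\top\big(X^\top E_K+E_K^\top X+X^\top S_KX\big)M_{K'}^j .$$

*(d) $P_K\succeq P_{K^*}$. The quantities $G(K)$, $\mathrm{Tr}(P_K-P_{K^*})$, $\|K-K^*\|_F^2$ and $\|E_K\|_F^2$ are within a factor $C$ of each other.*

### 2.2 Single-Sample Single-Timescale Actor-Critic

Let $\phi(x,u)=\mathrm{svec}(\vartheta\vartheta^\top)$ with $\vartheta=(x,u)$. Up to an additive constant, the Q-function of $K$ is $\phi^\top\omega_K^*$, where
$$\omega_K^*=\mathrm{svec}(\Omega_K),\qquad \Omega_K=\mathrm{diag}(Q,R)+[A\ B]^\top P_K[A\ B]$$
[Yang et al., 2019]. In block notation, $E_K=\Omega_K^{22}K-\Omega_K^{21}$. Let $\mathcal B=\{(\eta,\omega):|\eta|\le\bar r,\ \|\omega\|\le\bar r\}$.

**Algorithm 1** [Chen et al., 2024]. Start from $K_0$ and $(\eta_0,\omega_0)\in\mathcal B$. For $t=0,\dots,T-1$:

1. Draw $x_t\sim\mathcal N(0,D_{K_t})$ and an action $u_t$ from $K_t$. Obtain the cost $c_t$ and the next state $x_t'$. Draw an action $u_t'$ from $K_t$ at $x_t'$.
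2. $\delta_t=c_t-\eta_t+(\phi(x_t',u_t')-\phi(x_t,u_t))^\top\omega_t$.
3. $(\eta_{t+1},\omega_{t+1})=\mathrm{proj}_{\mathcal B}\big(\eta_t+\gamma_t(c_t-\eta_t),\ \omega_t+\beta_t\delta_t\phi(x_t,u_t)\big)$.
4. $K_{t+1}=K_t-\alpha_t\big(\mathrm{smat}(\omega_t)^{22}K_t-\mathrm{smat}(\omega_t)^{21}\big)$.

## 3 Learners with Polynomial Critics

We now keep the sampling scheme of Algorithm 1 and leave everything else free.

**Definition 2.** In each round $t<T$, an *$(m,p)$-learner* chooses $K_t$ and observes $x_t\sim\mathcal N(0,D_{K_t})$, $u_t=-K_tx_t+\zeta_t$ and $c_t$. It then chooses $m$ real polynomials of degree at most $p$ on $\mathbb R^d$ and observes their exact values $Y_t\in\mathbb R^m$ at $x_t'$. Finally it outputs a gain $\hat K$. Each choice is an arbitrary measurable function of the observations so far and a random seed. Choosing a non-stabilizing $K_t$ ends the run in failure.

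Algorithm 1 is a $(1,2)$-learner: it can draw the noise $\zeta_t'$ of $u_t'$ first and query $x\mapsto\phi(x,-K_tx+\zeta_t')^\top\omega_t$. Under the same sampling, the definition covers two-timescale and double-loop AC with TD(0) critics, Q-learning with quadratic Q-functions, and twin or ensemble critics. It allows any momentum, averaging or preconditioning computed from the observations.

**Definition 3.** A run on a $\kappa$-regular instance is an *$\epsilon$-success* if

- (S1) $K_0,\dots,K_{T-1},\hat K\in\mathbb K_{2\kappa}$;
- (S2) $\frac1T\sum_{t<T}G(K_t)\le k/d$;
- (S3) $G(\hat K)\le\epsilon$.

Condition (S1) is a dimension-free version of the uniform stability assumed by Chen et al. Condition (S2) is our meaning of *on-policy*: the gains that collect the data are moderately good on average. Its threshold does not shrink with $\epsilon$, so any method whose averaged actor error tends to zero eventually meets it. It excludes learners that keep playing poor gains in order to identify the model from stationary covariances.

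The next lemma is the main technical result. Throughout, put
$$\iota=\min\{d,\ mp\log(2mp)\}.$$

**Lemma 2 (Information in polynomial critics).** *Let $\xi\sim\mathcal N(0,I_d)$ and $Y=F(\xi)$, where $F:\mathbb R^d\to\mathbb R^m$ is any polynomial map of degree at most $p$. For every unit vector $e$,*
$$\mathbb E\big\|\mathbb E[\xi\mid Y]\big\|^2\le C_0\iota,\qquad \mathbb E\big\|\mathbb E[(\xi\xi^\top-I)e\mid Y]\big\|^2\le C_0\iota .$$

The first quantity is the trace of the Fisher information in $Y$ about the mean of $\xi$. For a general measurable $F$ it can equal $d$, even when $m=1$.

## 4 Main Theory

Complete proofs are given in the Supplementary Material.

**Theorem 1 (Lower bound).** *Let $\mathcal I$ be $(\kappa/2)$-regular with $\|A^{-1}\|\le\kappa$, and let $0<\epsilon\le k/(Cd)$. Suppose that an $(m,p)$-learner has an $\epsilon$-success with probability at least $1/2$ on every $\kappa$-regular instance within Frobenius distance $C\sqrt\epsilon$ of $\mathcal I$. Then*
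$$T\ge\frac{d^2k}{C\,\iota\,\epsilon}.$$

The learner may know $\mathcal I$. For example, $A=I/2$, $B=[I_k\ 0]^\top$, $K_0=0$ and identity matrices $D_0,Q,R$ satisfy the hypotheses with $\kappa=4$ in all dimensions.

**Theorem 2 (Single-timescale AC).** *There are $a\le C$ and $1/c,\,t_0,\,\bar r\le\mathrm{poly}(d)$, depending only on $\kappa$ and $d$, with the following property. Run Algorithm 1 on a $\kappa$-regular instance with*
$$\alpha_t=\frac a{t+t_0},\qquad\beta_t=\gamma_t=\frac{\alpha_t}c .$$
*Let $\tau$ be the first time that $K_t\notin\mathbb K_{2\kappa}$. Then $\mathbb P(\tau<\infty)\le1/10$, and for all $t$,*
$$\mathbb E\big[G(K_t)\mathbf 1_{t<\tau}\big]\le\frac{Cd^2k}{t+t_0}+\frac{\mathrm{poly}(d)}{(t+t_0)^2}.$$
*With $\hat K=K_T$ and $T\ge Cd^2k/\epsilon+\mathrm{poly}(d)$, the run is an $\epsilon$-success with probability at least $2/3$.*

**Theorem 3 (Several critics).** *For $m\le d$ and $T\ge Cd^2k/(m\epsilon)+\mathrm{poly}(d)$, some $(m,1)$-learner has an $\epsilon$-success with probability at least $2/3$ on every $\kappa$-regular instance.*

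Take $\epsilon\le1/\mathrm{poly}(d)$. For fixed $m$ and $p$, Theorems 1 and 2 show that the optimal sample complexity is $\Theta(d^2k/\epsilon)$, and that Algorithm 1 attains it. For $m=d$ the next state can be read in full, and Theorems 1 and 3 give $\Theta(dk/\epsilon)$. Closing this factor of $d$ requires $mp=\Omega(d/\log 2d)$.

### 4.1 Proof Sketch

**Step 1: Hard instance analysis.** We add a matrix $\Delta$ to $B$, and compensate in $A$ and $D_0$ so that the nominal optimal gain has the same stationary law in all instances. A good output gain determines the $dk$ entries of $\Delta$ to squared error $\mathcal O(\epsilon)$.

**Step 2: Critic information analysis.** We give an observer a random complex $m$-plane through a very noisy copy of $\xi$. By the maximum principle, this plane meets the complex fiber $F^{-1}(Y)$ at a parameter of size about $\sqrt m$. This confines $Y$ to a set whose volume is controlled by the Jacobian of $F$. The same Jacobian bounds the conditional entropy of $Y$ from below, so it cancels. This proves Lemma 2.

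**Step 3: Transcript information analysis.** On average, a round carries Fisher information of trace $\mathcal O(\iota k)$. Estimating $dk$ parameters to squared error $\epsilon$ therefore takes order $(dk)^2/(\iota k\epsilon)$ rounds.

**Step 4: Actor error analysis.** A change of variables turns Algorithm 1 into a stable linear recursion with small remainders. Its noise has $dk$ coordinates, each carrying a TD error of variance $\mathcal O(d)$. This gives $d^2k/T$.

## 5 Conclusion and Discussion

The $\mathcal O(\epsilon^{-2})$ guarantee for single-sample single-timescale AC improves to $\mathcal O(d^2k/\epsilon)$. No on-policy learner with a bounded number of bounded-degree critics does better.

The lower bound concerns the fresh-sample protocol of Algorithm 1. The factor $d$ does not apply to learners that keep the next state, such as LSTD, replay methods, or learners observing a whole trajectory. We have not optimized the burn-in or the dependence on $\kappa$, and we do not claim that the dependence on $p$ or the factor $\log 2m$ is sharp.

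---

# Supplementary Material

## A Proof of Main Theorems

### A.1 Hard instance analysis

Let $K^\circ,P^\circ,M^\circ$ be the optimal gain, value matrix and closed loop of $\mathcal I$. Put $\varrho=C_1\sqrt\epsilon$ and $r=\varrho/\sqrt{dk}$, where $C_1\ge1$ is chosen below. Once $C_1$ is fixed, the hypothesis on $\epsilon$ lets us assume that $\varrho^2\le k/d$ and that $\varrho$ is below any given $1/C$. The constants $C$ in A.1 and A.2 do not depend on $C_1$.

For $\Delta\in[-r,r]^{d\times k}$, define $\mathcal I_\Delta$ by keeping $Q,R,K_0$ and setting
$$A_\Delta=A+\Delta K^\circ,\qquad B_\Delta=B+\Delta,\qquad D_0^\Delta=D_\sigma-B_\Delta B_\Delta^\top .$$
Superscripts will indicate the instance. Since $\|\Delta\|_F\le\varrho$, the instance $\mathcal I_\Delta$ is within $C\varrho$ of $\mathcal I$. By Lemma 1(b), it is $\kappa$-regular and
$$\mathbb K^\Delta_{2\kappa}\subset\mathbb K^0_{3\kappa}\subset\mathbb K^\Delta_{4\kappa}.\tag{1}$$
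The matrix $D_\sigma$ is the same for all $\Delta$, and
$$M_K^\Delta=M_K^0-\Delta(K-K^\circ).\tag{2}$$
Hence $P^\Delta_{K^\circ}=P^\circ$ and $E^\Delta_{K^\circ}=-\Delta^\top P^\circ M^\circ$. By Lemma 1(d), the optimal gain of $\mathcal I_\Delta$ is within $C\varrho$ of $K^\circ$, so
$$\|K-K^\circ\|_F^2\le C\big(G^\Delta(K)+\varrho^2\big)\qquad\text{for }K\in\mathbb K_{2\kappa}^\Delta.\tag{3}$$

On an $\epsilon$-success we thus have $\|\hat K-K^\circ\|_F\le C\varrho$ and $\|E^\Delta_{\hat K}\|_F\le C\sqrt\epsilon$. The bound on second derivatives gives
$$\|E^\Delta_{\hat K}-E^0_{\hat K}-E^\Delta_{K^\circ}+E^0_{K^\circ}\|_F\le C\varrho^2 .$$
Also $E^0_{K^\circ}=0$, which implies $A=(I+BR^{-1}B^\top P^\circ)M^\circ$ and hence $\|(P^\circ M^\circ)^{-1}\|\le C$.

Define $\hat\Delta^\top=E^0_{\hat K}(P^\circ M^\circ)^{-1}$, with $\hat\Delta=0$ when this is undefined. On an $\epsilon$-success,
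$$\|\hat\Delta-\Delta\|_F\le C(\sqrt\epsilon+\varrho^2)\le e^{-10}\varrho,\tag{4}$$
where we first take $C_1$ large and then $\varrho$ small.

### A.2 Transcript information analysis

**Proof of Theorem 1.** Stop the learner before round $t$ if
$$K_t\notin\mathbb K^0_{3\kappa}\qquad\text{or}\qquad\sum_{s\le t}\|K_s-K^\circ\|_F^2>CTk/d.\tag{5}$$
This rule does not depend on $\Delta$. By (1), (3) and (S2), it never stops a successful run if its constant is large enough. By (1), Lemma 1 applies to every gain played, in every $\mathcal I_\Delta$.

Let $\mathcal H$ consist of the seed and all observations of the stopped learner. We bound the trace of its Fisher information about $\Delta$.

Given the past, $(x_t,u_t,x_t')$ is a centered Gaussian vector. Its covariance is smooth in $\Delta$, with bounded derivative and eigenvalues in $[1/C,C]$. The density of the complete data and its gradient therefore have a common integrable envelope. It follows that $\mathcal H$ has a positive likelihood that is continuously differentiable in $\Delta$, and that its score is the conditional expectation of the complete score.

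Write $W=D_0^\Delta$ and $v_t=u_t+K^\circ x_t$, so that $x_t'=Ax_t+Bu_t+\Delta v_t+W^{1/2}\xi_t$. Round $t$ contributes $\ell_t+\ell_t'$ to the complete score, where
$$\ell_t=\nabla_\Delta\log\mathcal N(x_t;0,D_{K_t}^\Delta),\qquad \ell_t'=W^{-1/2}\big[\xi_tv_t^\top-(\xi_t\xi_t^\top-I)W^{-1/2}B_\Delta\big].$$
Later rounds depend on $x_t'$ only through $Y_t$. So $\bar\ell_t'=\mathbb E[\ell_t'\mid\mathcal H]$ equals the conditional expectation given the seed and the observations up to $Y_t$. The score of $\mathcal H$ is the sum of the martingale differences $\ell_0,\bar\ell_0',\ell_1,\bar\ell_1',\dots$ over the rounds played.

*Stationary samples.* Differentiate the Lyapunov equation for $D=D_{K_t}^\Delta$ in a direction $V$. By (2) and Lemma 1(a), $\|\partial_VD\|_F\le C\|V(K_t-K^\circ)\|_F$. Summing over the matrix units $V$ of $\mathbb R^{d\times k}$,
$$\mathbb E\big[\|\ell_t\|_F^2\mid\text{past}\big]=\tfrac12\sum_V\|D^{-1/2}(\partial_VD)D^{-1/2}\|_F^2\le Cd\,\|K_t-K^\circ\|_F^2 .$$
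By (5), these terms sum to at most $CTk$.

*Critic values.* Given the past and $(x_t,u_t)$, the vector $Y_t$ is a polynomial map of $\xi_t$ of degree at most $p$. Apply Lemma 2, using its second bound for each of the $k$ columns of $W^{-1/2}B_\Delta$. The conditional second moment of $\bar\ell_t'$ is at most $C\iota(\|v_t\|^2+k)$. Moreover $v_t=\zeta_t-(K_t-K^\circ)x_t$ lies in $\mathbb R^k$ and has covariance at most $CI$ given the past. Each round thus contributes at most $C\iota k$.

Altogether, the score of $\mathcal H$ has second moment at most $C\iota kT$ for every $\Delta$.

Now let $\Delta$ have the uniform law $\pi$ on the cube. This law is an $r$-Lipschitz image of a standard Gaussian, so it satisfies the logarithmic Sobolev inequality [Bakry et al., 2014]
$$\mathrm{KL}(\pi'\|\pi)\le\frac{r^2}2\int\Big\|\nabla\log\frac{d\pi'}{d\pi}\Big\|^2d\pi' .$$
Take $\pi'$ to be the posterior, whose log-density has the score as its gradient. Averaging over $\mathcal H$ gives
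$$\mathsf I(\Delta;\mathcal H)\le Cr^2\iota kT=C\varrho^2\iota T/d .$$

A Frobenius ball of radius $e^{-10}\varrho$ has prior mass at most $(e^{-10}\sqrt{2\pi e}/2)^{dk}\le e^{-9dk}$. Since (4) holds with probability at least $1/2$, Fano's inequality gives $\mathsf I(\Delta;\mathcal H)\ge\frac92dk-\log2\ge dk$. Therefore $T\ge d^2k/(CC_1^2\iota\epsilon)$. ∎

### A.3 Critic error and stability analysis

For a stationary transition under $K$, let $\phi,\phi'$ be the two feature vectors, and set
$$\bar\phi_K=\mathbb E\phi,\qquad A_K=\mathbb E[\phi(\phi-\phi')^\top],\qquad\delta^*=c(x,u)-J(K)+(\phi'-\phi)^\top\omega_K^* .$$
The Bellman equation gives $\mathbb E[\delta^*\mid x,u]=0$. We use two supporting lemmas.

**Lemma 3.** *There is $\mu=1/C\le1$ such that, for $K\in\mathbb K_{2\kappa}$:*

*(a) $z^\top A_Kz\ge\mu\|z\|^2$ for all $z$;*

*(b) $\|\bar\phi_K\|^2\le Cd$, $\mathrm{Var}(c(x,u))\le Cd$, and $\mathbb E\|\delta^*\mathcal M\phi\|_F^2\le C\|\mathcal M\|^2d^2k$ for every linear map $\mathcal M$ into $(\mathbb R^{k\times d},\|\cdot\|_F)$.*

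**Lemma 4.** *Write $n=t+t_0$, and let $3\le b\le t_0$ and $b_1,b_2\ge0$. If a nonnegative sequence satisfies*
$$f_{t+1}\le\Big(1-\frac bn\Big)f_t+\frac bn\Big(\frac{b_1}n+\frac{b_2}{n^2}\Big),$$
*then $f_t\le 2b_1/n+(3b_2+t_0^2f_0)/n^2$.*

**Parameters.** In A.3 and A.4, $\Gamma$ denotes a $\mathrm{poly}(d)$ bound that is independent of $c$ and $t_0$. The symbol $\bar\Gamma$ may in addition depend polynomially on $1/c$ and $t_0$.

Let $\theta_K^*=(J(K),\omega_K^*)$. Choose $\bar r=Cd$ so that $\mathcal B$ contains the unit ball around $\theta_K^*$ for all $K\in\mathbb K_{3\kappa}$. Take $a=3/\lambda$, with $\lambda$ from (6) below. Then take $c=1/\Gamma$ small enough for the finitely many requirements that follow, and $t_0=\lceil4a^2/c^2\rceil$. This ensures $\sum_t\beta_t^2\le1$ and $\alpha_t\le c$.

**Error measures.** Let $w_t=(y_t,z_t)=(\eta_t,\omega_t)-\theta^*_{K_t}$. Choose $\nu=Cd\ge1$ with $\nu\ge\|\bar\phi_K\|^2/\mu$ on $\mathbb K_{2\kappa}$, and define
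$$\|(y,z)\|_\nu^2=\nu y^2+\|z\|^2,\qquad V_t=\|w_t\|_\nu^2,\qquad U_t=V_t+G(K_t).$$
All one-step estimates are made on the event $t<\tau$, where $U_t\le\Gamma$. We write $\mathbb E_t$ for expectation given the history before round $t$, and $\bar{\mathbb E}f_t=\mathbb E[f_t\mathbf 1_{t<\tau}]$. For nonnegative $f$ we have $\bar{\mathbb E}f_{t+1}\le\mathbb E[\mathbf 1_{t<\tau}\mathbb E_tf_{t+1}]$.

**Actor step.** The actor direction is $\hat E_t=E_{K_t}+e_t$, where
$$e_t=\mathrm{smat}(z_t)^{22}K_t-\mathrm{smat}(z_t)^{21},\qquad\|e_t\|_F^2\le CV_t .$$
The step has norm at most $c\Gamma$, so $K_{t+1}\in\mathbb K_{3\kappa}$ by Lemma 1(b). For $X=-\alpha_t\hat E_t$, the middle factor in Lemma 1(c) equals
$$\alpha_t(e_t^\top e_t-E_{K_t}^\top E_{K_t})-\alpha_t\hat E_t^\top(I-\alpha_tS_{K_t})\hat E_t,$$
and $I-\alpha_tS_{K_t}\succeq0$. Using Lemma 1(a,d), we obtain, for some $\lambda=1/C\le1/\kappa$,
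$$P_{K_{t+1}}\preceq P_{K_t}+C\alpha_tV_tI,\qquad G(K_{t+1})\le(1-4\lambda\alpha_t)G(K_t)+C\alpha_tV_t.\tag{6}$$
The same expression shows that the target drift $s_t=\theta^*_{K_{t+1}}-\theta^*_{K_t}$ satisfies $\|s_t\|\le\Gamma\alpha_tU_t$.

**Critic step.** The update direction $g_t=(c_t-\eta_t,\delta_t\phi_t)$ can be written as
$$g_t=(c_t-J(K_t),\ \delta_t^*\phi_t)-\big(y_t,\ y_t\phi_t+\phi_t(\phi_t-\phi_t')^\top z_t\big).\tag{7}$$
Its conditional moments up to order six are at most $\Gamma$. Moreover $g_t=-H_{K_t}w_t+n_t$ with $\mathbb E_tn_t=0$, where
$$H_K=\begin{pmatrix}1&0\\ \bar\phi_K&A_K\end{pmatrix},\qquad\langle w,H_Kw\rangle_\nu\ge\nu y^2-|y|\,\|\bar\phi_K\|\|z\|+\mu\|z\|^2\ge\frac\mu2\|w\|_\nu^2 .$$
The projection acts separately on $\eta$ and $\omega$, so it is nonexpansive for $\|\cdot\|_\nu$. Expanding $V_{t+1}\le\|w_t+\beta_tg_t-s_t\|_\nu^2$ gives
$$V_{t+1}\le(1-\mu\beta_t)V_t+\Gamma\alpha_t\sqrt{V_t}\,U_t+\chi_t,\tag{8}$$
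where $\chi_t=2\beta_t\langle w_t,n_t\rangle_\nu+\Gamma\beta_t^2(1+\|g_t\|^2)$. This term satisfies
$$\mathbb E_t\chi_t\le\Gamma\beta_t^2,\qquad\mathbb E_t\chi_t^2\le\Gamma(\beta_t^2U_t+\beta_t^4).$$

**Interconnection.** Since $U_t\le\Gamma$, Young's inequality bounds the middle term of (8) by $2\lambda\alpha_tU_t+\Gamma\alpha_tV_t$. Adding (6) and taking $c$ small,
$$U_{t+1}\le(1-2\lambda\alpha_t)U_t-\tfrac\mu2\beta_tV_t+\chi_t.\tag{9}$$
Summing expectations yields $\sum_t\beta_t\bar{\mathbb E}V_t\le\Gamma$. If $\tau<\infty$, the first part of (6) forces $Cc\sum_{t<\tau}\beta_tV_t\ge\kappa$. By Markov's inequality,
$$\mathbb P(\tau<\infty)\le c\Gamma\le1/10 .$$

Next, drop the term $-\frac\mu2\beta_tV_t$ from (9) and square:
$$\mathbb E_tU_{t+1}^2\le(1-2\lambda\alpha_t)U_t^2+\Gamma\beta_t^2U_t+\Gamma\beta_t^4\le(1-\lambda\alpha_t)U_t^2+\bar\Gamma\alpha_t^3 .$$
Inequality (8) also gives $\mathbb E_tV_{t+1}\le(1-\mu\beta_t/2)V_t+\Gamma\beta_t(\beta_t+U_t^2)$. Applying Lemma 4 to these two recursions in turn,
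$$\bar{\mathbb E}U_t^2\le\bar\Gamma\alpha_t^2,\qquad\bar{\mathbb E}V_t\le\Gamma\beta_t+\bar\Gamma\alpha_t^2.\tag{10}$$

### A.4 Actor error analysis

**Proof of Theorem 2.** Put $X_t=K_t-K^*$, $S=S_{K^*}$ and $H=H_{K^*}$. Define the linear map $\mathcal Lz=\mathrm{smat}(z)^{22}K^*-\mathrm{smat}(z)^{21}$. From $E_{K^*}=0$ we have
$$E_K=S(K-K^*)-B^\top(P_K-P_{K^*})M_K.\tag{11}$$
Also $e_t=\mathcal Lz_t+\mathrm{smat}(z_t)^{22}X_t$. By Lemma 1(d),
$$X_{t+1}=(I-\alpha_tS)X_t-\alpha_t\mathcal Lz_t+\alpha_tr_t,\qquad\|r_t\|_F\le CU_t .$$

Let $o_t$ be the displacement caused by the projection. It has norm at most $\beta_t\|g_t\|$, and it vanishes unless $\|w_t\|+\beta_t\|g_t\|>1$. Hence
$$\|o_t\|\le\beta_t\|g_t\|\big(\|w_t\|+\beta_t\|g_t\|\big)^2 .$$
Subtracting Lyapunov equations gives $\|D_{K_t}-D_{K^*}\|_F\le C\|X_t\|_F$. The entries of $H_K$ are Gaussian moments of order at most four, so $\|H_{K_t}-H\|\le\Gamma\|X_t\|_F$. With $r_t'=(H-H_{K_t})w_t+(o_t-s_t)/\beta_t$, we get
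$$w_{t+1}=w_t-\beta_tHw_t+\beta_tn_t+\beta_tr_t',\qquad\mathbb E_t\|r_t'\|^2\le\Gamma(U_t^2+\beta_t^4).$$

Define
$$\mathcal T(y,z)=\mathcal LA_{K^*}^{-1}(z-y\bar\phi_{K^*}),\qquad\tilde X_t=X_t-c\,\mathcal Tw_t .$$
Then $\mathcal THw_t=\mathcal Lz_t$. Since $c\beta_t=\alpha_t$, this term cancels between the two recursions:
$$\tilde X_{t+1}=(I-\alpha_tS)\tilde X_t-\alpha_t\mathcal Tn_t+\alpha_t\big(r_t-\mathcal Tr_t'-cS\,\mathcal Tw_t\big).$$

Lemma 3(a) gives $\|\mathcal LA_{K^*}^{-1}\|\le C$. By (7) and Lemma 3(b),
$$\mathbb E_t\|\mathcal Tn_t\|_F^2\le\mathbb E_t\|\mathcal Tg_t\|_F^2\le Cd^2k+\Gamma V_t .$$
We have $\|I-\alpha_tS\|\le1-\lambda\alpha_t$. Separate the last term of the recursion by Young's inequality with parameter $\lambda\alpha_t$, and use $\mathbb E_tn_t=0$:
$$\mathbb E_t\|\tilde X_{t+1}\|_F^2\le(1-\lambda\alpha_t)\|\tilde X_t\|_F^2+Cd^2k\alpha_t^2+\Gamma\alpha_t\big[(\alpha_t+c^2)V_t+U_t^2+\beta_t^4\big].$$
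By (10), the last term has $\bar{\mathbb E}$-expectation at most $c\Gamma\alpha_t^2+\bar\Gamma\alpha_t^3$. We require $c\Gamma\le1$. Lemma 4 then gives
$$\bar{\mathbb E}\|\tilde X_t\|_F^2\le Cd^2k\alpha_t+\bar\Gamma\alpha_t^2 .$$
Since $G(K_t)\le C\|\tilde X_t\|_F^2+\Gamma c^2V_t$, another use of (10) gives the same bound for $\bar{\mathbb E}G(K_t)$. With our parameters, $\bar\Gamma\le\mathrm{poly}(d)$.

For $T\ge Cd^2k/\epsilon+\mathrm{poly}(d)$, this yields $\bar{\mathbb E}G(K_T)\le\epsilon/10$ and $\frac1T\sum_{t<T}\bar{\mathbb E}G(K_t)\le k/(10d)$. By Markov's inequality and the bound on $\tau$, conditions (S1)–(S3) hold together with probability at least $7/10$. ∎

### A.5 Analysis with several critics

**Proof of Theorem 3.** The costs are exact and $(x_t,u_t)$ has a density, so the first $(d+k)^2$ rounds determine $Q$ and $R$ almost surely.

Consider the following routine for a fixed gain in $\mathbb K_{2\kappa}$ and $N\ge Cd^4$. Split the coordinates of $x'$ into $\lceil d/m\rceil$ blocks of size at most $m$. Query each block for $N$ rounds, and estimate the corresponding rows of $[A\ B]$ by least squares. Return the optimal gain $\hat K$ of the estimated system.

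By Lemma 1(a) and the standard bound on the least singular value of a Gaussian matrix, all Gram matrices are at least $(N/C)I$ with probability at least $0.99$. Condition on such regressors. The error $\Xi$ in $[A\ B]$ is then centered Gaussian with independent blocks, and its covariance operator is at most $C/N$.

Let $\mathcal D$ be the derivative of $E_{K^*}$ in $(A,B)$, with the gain held fixed. It has norm at most $C$ and rank at most $dk$. So with overall probability at least $0.9$,
$$\|\Xi\|_F^2\le Cd^2/N,\qquad\|\mathcal D\Xi\|_F^2\le Cdk/N .$$
On this event the estimated system, with noise covariance $I$, is $2\kappa$-regular. By Lemma 1(b), its natural gradient at $K^*$ has squared norm at most $Cdk/N+Cd^4/N^2\le Cdk/N$. Lemma 1(d) in the estimated system gives $\|\hat K-K^*\|_F^2\le Cdk/N$. Lemma 1(b,d) in the true system then gives $\hat K\in\mathbb K_{2\kappa}$ and $G(\hat K)\le Cdk/N$.

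Run the routine first at $K_0$ with $N=Cd^4$. This takes at most $Cd^5$ rounds and returns a gain with $G\le k/(2d)$. Play that gain in all remaining rounds, and run the routine again with $N\ge mT/(8d)$.

Both runs succeed with probability at least $0.8$, which gives (S1) and (S3). Since $G(K_0)\le Cd$, condition (S2) holds once $T\ge Cd^7$. ∎

## B Proof of Lemmas

### Proof of Lemma 2

The notation in this proof is local. We use the following classical facts.

- **Small balls** [Carbery and Wright, 2001]. A nonzero polynomial $q$ of degree at most $n$ in standard Gaussian variables satisfies $\mathbb P(|q|\le s\|q\|_2)\le C_0ns^{1/n}$ for $s>0$. Integrating gives $\mathbb E\log|q|\ge\log\|q\|_2-C_0n\log(2n)$.
- **Bézout's inequality.** The number of nonsingular solutions of a square polynomial system is at most the product of the degrees.
- **Maximum principle** [Chirka, 1989]. Let $\mathcal C\subset\mathbb C^n$ be an algebraic set without isolated points. A function holomorphic near $\mathcal C\cap\{\|s\|\le r\}$ attains its maximum modulus over that set at a point with $\|s\|=r$.
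- **Gaussian entropy inequalities** [Bakry et al., 2014]. Let $\gamma$ be the standard Gaussian law. Then $\|\mathbb EX\|^2\le2\,\mathrm{KL}(X\|\gamma)$. For an independent $X'\sim\gamma$, we have $\mathrm{KL}((X+X')/\sqrt2\,\|\gamma)\le\frac12\mathrm{KL}(X\|\gamma)$.

Put $L=mp\log(2mp)$. The bound $\mathbb E\|\mathbb E[\xi|Y]\|^2\le d$ is trivial. So for the first claim we may assume $m<d$ and prove the bound $C_0L$.

**Step 0: Reduction to full rank.** We have
$$\mathbb E\|\mathbb E[\xi|Y]\|^2=\sup_g\mathbb E\big[2\langle\xi,g(Y)\rangle-\|g(Y)\|^2\big],$$
where $g$ ranges over bounded continuous maps. This quantity is therefore lower semicontinuous in $s$ along $F_s(x)=F(x)+s(x_1,\dots,x_m)$. The leading $m\times m$ minor of $DF_s(0)$ is nonzero for all small $s\ne0$. Hence we may assume that
$$q(x,V)=\det(DF(x)V),\qquad V\in\mathbb R^{d\times m},$$
is a nonzero polynomial. Its degree is at most $mp$. Let $W>0$ be its $L^2$ norm for standard Gaussian $(x,V)$.

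**Step 1: An entropy lower bound.** Take independent standard Gaussians $a\in\mathbb R^d$ and $b\in\mathbb R^{d\times(m+1)}$, and an independent $\theta$ uniform on the sphere $\mathbb S^m$. Realize $\xi$ as $(a+b\theta)/\sqrt2$.

Given $(a,b)$, we have $Y=\psi(\theta)$ for a polynomial map $\psi$ of degree at most $p$. Its Jacobian on the sphere is $\mathcal J=2^{-m/2}|q(\xi,bO_\theta)|$, where $O_\theta$ is an orthonormal frame of $\theta^\perp$. The pair $(\xi,bO_\theta)$ is standard Gaussian. In particular $\mathcal J>0$ almost surely, and $Y$ has a conditional density $\rho$.

By Bézout's inequality, each value has at most $2p^m$ nonsingular preimages on the sphere. The area formula gives $\int_{\mathbb S^m}\mathcal J\,\rho(\psi(\theta))\,d\theta\le2p^m$. By Jensen's inequality,
$$h(Y\mid a,b)\ge\log|\mathbb S^m|+\mathbb E\log\mathcal J-\log(2p^m).$$
Since $|\mathbb S^m|\ge(2/\sqrt m)^m$, the small-ball bound yields
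$$h(Y\mid a)\ge\log W-C_0L.\tag{12}$$
As $Y$ has finite variance, this also shows that $\mathsf I(Y;a)<\infty$.

**Step 2: A random complex plane meets the fiber.** Let $[\zeta\ Z]\in\mathbb C^{d\times(1+m)}$ be independent of $\xi$, with independent $\mathcal N(0,3)$ real and imaginary parts. Put
$$z=\xi+\zeta,\qquad\Psi(t)=F(z+Zt)\quad(t\in\mathbb C^m).$$
The map $\Psi$ is determined by $(z,Z)$. We claim that, for $r\ge1$,
$$\mathbb P\big(\Psi(t)\ne Y\text{ for all }\|t\|<r\big)\le2\sqrt m/r.\tag{13}$$

Fix $\xi$ and consider
$$\mathcal C=\{s\in\mathbb C^{m+1}:F(\xi+[\zeta\ Z]s)=Y\},\qquad\mathcal C_r=\mathcal C\cap\{\|s\|\le r\}.$$
The set $\mathcal C$ contains $0$. It has no isolated points, because it is defined by $m$ equations in $m+1$ complex variables. On the event in (13), $\mathcal C_r$ misses the hyperplane $s_0=1$. The law of $\mathcal C$ is unitarily invariant. We may therefore replace this hyperplane by $v^*s=1$, where $v$ is an independent uniform unit vector in $\mathbb C^{m+1}$.

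Now fix $\mathcal C$. The vectors $v$ whose hyperplane misses $\mathcal C_r$ form an open set. For a compact subset $\mathcal V$ of it, the function
$$f(s)=\mathbb E_v\Big[\frac{\mathbf 1_{\mathcal V}(v)}{1-v^*s}\Big]$$
is holomorphic near $\mathcal C_r$. By the maximum principle,
$$\mathbb P(v\in\mathcal V)=f(0)\le\sup_{\|s\|=r}\mathbb E|1-v^*s|^{-1}=\frac1r\,\mathbb E\Big|\frac1r-v_0\Big|^{-1}.$$
The coordinate $v_0$ has planar density $\frac m\pi(1-|v_0|^2)^{m-1}\le\frac m\pi$ on the unit disc. Among densities bounded by $m/\pi$, the last expectation is largest for the uniform law on the disc of radius $m^{-1/2}$ centered at $1/r$. There it equals $2\sqrt m$. Taking the supremum over $\mathcal V$ proves (13).

**Step 3: The volume of the possible values.** The polynomial $\det D\Psi(t)=q(z+Zt,Z)$ has degree at most $mp$ in $t$, and hence at most $4^{mp}$ coefficients. Let $\mathcal W$ be the Euclidean norm of its coefficient vector. For $r\ge1$, Cauchy–Schwarz gives $|\det D\Psi(t)|\le(2r)^{mp}\mathcal W$ on $\|t\|<r$. We claim that
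$$\mathrm{vol}_m\big(\Psi(\{\|t\|<r\})\cap\mathbb R^m\big)\le(4pr)^m(2r)^{mp}\,\mathcal W.\tag{14}$$

The critical values of $\Psi$ lie in a proper algebraic subset of $\mathbb C^m$, which meets $\mathbb R^m$ in a null set. The remaining real values come from
$$\Sigma=\{t:\|t\|<r,\ \mathrm{Im}\,\Psi(t)=0,\ \det D\Psi(t)\ne0\}.$$
This is a real $m$-manifold, which $\Psi$ maps locally diffeomorphically to $\mathbb R^m$. Pulling back the volume form,
$$\mathrm{vol}_m\Psi(\Sigma)\le\int_\Sigma|\det D\Psi|\,|dt_1\wedge\dots\wedge dt_m| .$$

Expand $dt_j=d\,\mathrm{Re}\,t_j+i\,d\,\mathrm{Im}\,t_j$. This gives $2^m$ terms, each corresponding to a coordinate projection $\Pi:\mathbb R^{2m}\to\mathbb R^m$. A point of $\Sigma$ where such a term does not vanish is a nonsingular solution of the real system $\mathrm{Im}\,\Psi=0$, $\Pi=\text{const}$. There are at most $p^m$ such solutions. By the area formula, each term has absolute integral at most $p^m(2r)^m$. This proves (14).

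**Step 4: Comparison of the two Jacobians.** We show that
$$\mathbb E\mathcal W^2\le(19m)^{mp}W^2.\tag{15}$$
By Parseval's identity, $\mathcal W^2$ is the average of $|q(z+Zt,Z)|^2$ over the torus $|t_1|=\dots=|t_m|=1$. Fix such a $t$. Write $(z+Zt,Z)=\Lambda g$, with $g$ a real standard Gaussian vector and $\Lambda$ a complex matrix.

The $d$ rows of $(z+Zt,Z)$ are independent, and each has total variance $1+6(m+1)+6m\le19m$. Thus $\|\Lambda\|^2\le19m$. Circular symmetry of $[\zeta\ Z]$ gives $\Lambda\Lambda^\top=\mathrm{diag}(I_d,0)$, where the transpose is taken without conjugation.

For a symmetric matrix $\Theta$, define the Wick tensors $H_j^\Theta$ [Janson, 1997] by
$$\exp\big(s^\top X-\tfrac12s^\top\Theta s\big)=\sum_{j\ge0}\frac{\langle s^{\otimes j},H_j^\Theta(X)\rangle}{j!}.$$
This identity gives $H_j^{\Lambda\Lambda^\top}(\Lambda g)=\Lambda^{\otimes j}H_j^I(g)$. Write the Hermite expansion of $q$ with symmetric coefficient tensors:
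$$q=\sum_{j\le mp}\langle T_j,H_j^I\rangle,\qquad W^2=\sum_jj!\,\|T_j\|^2 .$$
The polynomial $q$ has degree at most one in each entry of $V$. Hermite polynomials of degree zero and one do not depend on the variance. So the same expansion holds with $H_j^{\mathrm{diag}(I_d,0)}$ in place of $H_j^I$. Consequently,
$$\mathbb E|q(\Lambda g)|^2=\sum_{j\le mp}j!\,\|(\Lambda^\top)^{\otimes j}T_j\|^2\le(19m)^{mp}W^2,$$
which proves (15).

**Step 5: Conclusion.** Let $N$ be the least positive integer such that $Y\in\Psi(\{\|t\|<2^N\})$. By (13), $\mathbb EN\le C_0\log(2m)$. The Shannon entropy of $N$ is at most $1+\log\mathbb EN$.

Given $(z,Z,N)$, the vector $Y$ lies in a set whose volume is bounded by (14) with $r=2^N$. Using (15) and Jensen's inequality,
$$h(Y\mid z,Z)\le1+\log\mathbb EN+\mathbb E\log\big[(4p2^N)^m2^{(N+1)mp}\mathcal W\big]\le\log W+C_0L .$$
When we subtract (12), the unknown scale $W$ cancels. Since $(\mathrm{Im}\,z,Z)$ is independent of $(\xi,\mathrm{Re}\,z)$, we obtain
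$$\mathsf I(Y;a)\le\mathsf I(Y;\mathrm{Re}\,z)+C_0L .$$

The pair $(\xi,\frac12\mathrm{Re}\,z)$ has the same law as $(\xi,(a+a')/\sqrt2)$, where $a'$ is an independent standard Gaussian. Applying the entropy contraction conditionally on $Y$ gives $\mathsf I(Y;\mathrm{Re}\,z)\le\frac12\mathsf I(Y;a)$. Since $\mathsf I(Y;a)$ is finite, it is at most $C_0L$. Finally $\mathbb E[a\mid\xi]=\xi/\sqrt2$, so
$$\mathbb E\|\mathbb E[\xi|Y]\|^2=2\,\mathbb E\|\mathbb E[a|Y]\|^2\le4\,\mathsf I(Y;a)\le C_0L .$$

For the second claim, write $\xi=se+\xi_\perp$ with $s=e^\top\xi$. Then $(\xi\xi^\top-I)e=s\xi_\perp+(s^2-1)e$. Conditioning on $s$ as well as $Y$ can only increase the second moment of the conditional expectation. For fixed $s$, the first claim applies to $\xi_\perp$. The resulting bound is $C_0\iota\,\mathbb Es^2+\mathbb E(s^2-1)^2=C_0\iota+2$, and $\iota\ge\log2$. ∎

### Proof of Lemma 3

(a) Let $\vartheta_0,\vartheta_1,\dots$ be the stationary state-action chain under $K$. Then $\vartheta_j=L_j\vartheta_0+(\text{independent noise})$, where $L_j=\binom{I}{-K}M_K^{j-1}[A\ B]$. By Lemma 1(a), some $j\le C$ has $\|L_j\|^2\le1/2$.

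Put $Z=\mathrm{smat}(z)$ and $f(\vartheta)=\vartheta^\top Z\vartheta$. Stationarity, the triangle inequality in $L^2$, and conditioning on $\vartheta_0$ give in turn
$$2z^\top A_Kz=\mathbb E(f(\vartheta_0)-f(\vartheta_1))^2\ge\frac{\mathbb E(f(\vartheta_0)-f(\vartheta_j))^2}{j^2}\ge\frac{\mathrm{Var}\big(\vartheta_0^\top(Z-L_j^\top ZL_j)\vartheta_0\big)}{j^2}.$$
For $\vartheta\sim\mathcal N(0,\Sigma)$ and symmetric $N$, we have $\mathrm{Var}(\vartheta^\top N\vartheta)=2\|\Sigma^{1/2}N\Sigma^{1/2}\|_F^2$. The claim follows from Lemma 1(a) and $\|Z-L_j^\top ZL_j\|_F\ge\|Z\|_F/2$.

(b) The first two bounds follow from Lemma 1(a) and the same variance formula. The variable $\delta^*$ is a centered quadratic form in at most $4d$ standard Gaussians, with a matrix of operator norm at most $C$. The $L^4$ and $L^2$ norms of Gaussian quadratic polynomials are comparable, so $\|\delta^*\|_4^2\le Cd$. Likewise, each of the $dk$ entries of $\mathcal M(\phi-\bar\phi_K)$ has $L^4$ norm at most $C\|\mathcal M\|$. By Cauchy–Schwarz,
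$$\mathbb E\|\delta^*\mathcal M\phi\|_F^2\le Cd\,\big(\|\mathcal M\bar\phi_K\|_F^2+dk\|\mathcal M\|^2\big)\le C\|\mathcal M\|^2d^2k .\qquad∎$$

## C Proof of Auxiliary Lemmas

### Proof of Lemma 1

(a) The bound $P_K\succeq Q+K^\top RK$ gives $\|K\|\le C$. Also
$$M_K^\top P_KM_K\preceq P_K-Q\preceq\big(1-1/(4\kappa^2)\big)P_K .$$
So $M_K$ contracts the norm induced by $P_K$, which is within a factor $C$ of the Euclidean norm. This bounds the powers of $M_K$ and gives $I/C\preceq D_K\preceq CI$. The map $(x,\zeta)\mapsto(x,u)$ and its inverse have norm at most $C$.

(b) The contraction persists under perturbations of size $1/C$. The inverse Lyapunov operator therefore stays bounded by $C$, in both the operator and the Frobenius norm. Differentiate the equation for $P$ once and twice, and use $\|XY\|_F\le\|X\|\|Y\|_F$. The product rule then gives the bounds for $E$.

(c) Subtracting the two Lyapunov equations gives
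$$P_{K'}-P_K=M_{K'}^\top(P_{K'}-P_K)M_{K'}+X^\top E_K+E_K^\top X+X^\top S_KX .$$
Iterate this identity. It holds for any two stabilizing gains.

(d) Put $X=K-K^*$. Applying (c) from $K^*$ to $K$ gives $P_K\succeq P_{K^*}$, and hence $K^*\in\mathbb K_\kappa$. It also gives
$$G(K)=\mathrm{Tr}\big((P_K-P_{K^*})D_\sigma\big)=\mathrm{Tr}(D_KX^\top S_{K^*}X),$$
which compares the first three quantities. The same identity yields $\|P_K-P_{K^*}\|_F\le C\|X\|\|X\|_F\le C\|X\|_F$. So $\|E_K\|_F\le C\|X\|_F$ by (11). Applying (c) from $K$ to $K^*$ gives $G(K)\le C\|X\|_F\|E_K\|_F$, and thus $\|X\|_F\le C\|E_K\|_F$. ∎

### Proof of Lemma 4

Put $b_3=3b_2+t_0^2f_0$. The claim holds at $t=0$. If it holds at $t$, then
$$f_{t+1}\le\frac{2b_1}n-\frac{bb_1}{n^2}+\frac{b_3}{n^2}-\frac{2bb_3}{3n^3}\le2b_1\Big(\frac1n-\frac1{n^2}\Big)+b_3\Big(\frac1{n^2}-\frac2{n^3}\Big)\le\frac{2b_1}{n+1}+\frac{b_3}{(n+1)^2}.\qquad∎$$
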